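# Certifying Pairwise Readouts Beyond Second Order: The Residual Norm Sets the Complexity Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise readout is a nonnegative weighted sum of inner products. Its worst case is sought over vectors that lie in the unit cube and have residual at most $\varepsilon$ from a given plane. For coordinatewise residual bounds, this maximum is known to be tractable to first order in $\varepsilon$ and NP-hard at second order. We ask what determines that order, and answer the question for $\ell_p$ budgets with $1<p<\infty$. Suppose that the zero-radius optimizer is nondegenerate and has margin at least a constant times $\varepsilon$. For $p\le2$, the maximum is then computable to any precision in polynomial time. For $p>2$, we give a certificate of width $O(W\varepsilon^{2+2/(p-2)})$, where $W$ is the total pair weight. This order is optimal: in one fixed eight-dimensional geometry, improving the width by a large constant factor is NP-hard for every $p>2$. The margin requirement is also optimal up to a constant. Below it, error $\delta W\varepsilon^2$ is NP-hard to achieve in dimension four, even for the Euclidean budget.

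## 1 Introduction

A threshold decision about a graph score can be certified before all node vectors are known, provided the score is bounded over every admissible completion. The width of the certified interval determines which thresholds remain undecided.

Anonymous (2026) studies this task when each missing vector lies in the unit cube and has $\ell_\infty$ residual at most $\varepsilon$ from a plane. That work obtains an interval of quadratic width from a minimum cut. It also proves that the second-order coefficient of the maximum is NP-hard, even when the zero-radius optimizer is unique.

Why does the difficulty begin at order two? A tempting explanation is that the score is quadratic, so residuals first interact at order $\varepsilon^2$. This explanation would apply to every norm. We show that for stable instances the order is instead set by the residual norm. It is three for $\ell_4$ and four for $\ell_3$. It need not be an integer, and for $\ell_2$ no order is hard.

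The exponent comes from a balance of two terms. At its flattest points, an $\ell_p$ ball of radius $\varepsilon$ permits a displacement $\varepsilon\rho$ at a cost of order $\varepsilon\rho^p$. Two neighboring displacements interact with strength $\varepsilon^2\rho^2$. For $p>2$ these agree at $\rho=\varepsilon^{1/(p-2)}$, where both equal $\varepsilon^\alpha$ with

$$\alpha=2+\frac{2}{p-2}.$$

The main work is to realize a hard problem at this scale using only nonnegative weights and nonnegative fields in a plane.

**Contributions.**

- **A certificate beyond second order.** Under a margin condition that one minimum cut can check, we obtain width $O(W\varepsilon^\alpha)$ for $p>2$ and arbitrarily small width for $p\le2$. The admissible radius does not shrink with the number of vectors (Theorem 1, Section 3).
- **A matching lower bound for every $p>2$.** One plane in $\mathbb R^8$, on which the margin condition always holds, makes this order optimal unless $\mathrm P=\mathrm{NP}$ (Theorem 2, Section 4).
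- **A margin threshold of order $\varepsilon$.** When the margin is a small multiple of $\varepsilon$, the optimal width is quadratic for every $1<p<\infty$ (Theorem 3, Section 5).

## 2 Model and main results

Fix a rational $p\in(1,\infty)$ and a rational plane $S\subset\mathbb R^n$, $n\ge3$, spanned by the cone $C=S\cap\mathbb R^n_+$. Let $P$ be the orthogonal projector onto $S$, and put $P^\perp=I-P$. Define

$$K_\varepsilon=\{b\in[0,1]^n:\|P^\perp b\|_p\le\varepsilon\},\qquad U_\varepsilon=\max_{B\in K_\varepsilon^g}J(B),$$

$$J(B)=\sum_{i<j}w_{ij}\langle b_i,b_j\rangle+\sum_i\langle h_i,b_i\rangle .$$

An instance consists of rational weights $w_{ij}=w_{ji}\ge0$, with $w_{ii}=0$, and rational fields $h_i\in C$. Taking $p=\infty$ gives the model of Anonymous (2026). Write

$$W=\sum_{i<j}w_{ij},\qquad d_i=\sum_jw_{ij},\qquad m_i=d_i+\|h_i\|_1 .$$

Columns with $m_i=0$ are discarded. The score is affine in column $i$, with *conditional field* $h_i+\sum_jw_{ij}b_j$. An unmarked norm is Euclidean. The constants in $\lesssim$ and $\gtrsim$, and the meaning of "small $\varepsilon$", depend only on $S$ and $p$.

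A *certificate of width $\omega$* is a rational $B\in K_\varepsilon^g$ together with a rational $\overline U$ such that $U_\varepsilon\le\overline U\le J(B)+\omega$.

**Regular instances and margins.** A coordinate is *tight* if it equals $0$ or $1$. An instance is *regular* if $J$ has a unique maximizer $A=(a_i)$ on $K_0^g$ and each $a_i$ has exactly two tight coordinates. It has *margin* $\gamma$ if

$$J(A)-J(X)\ge\gamma\sum_im_i\|x_i-a_i\|\qquad(X\in K_0^g).\tag{1}$$

We call $S$ *generic* if any two rows of a basis matrix are linearly independent.

**Table 1.** Polynomial-time certificate widths at small radius.

| Budget | Instances | Width | Matching hardness |
|---|---|---|---|
| $1<p\le2$ | regular, margin $\kappa\varepsilon$ | arbitrarily small | n/a |
| $p>2$, generic $S$ | regular, margin $\kappa\varepsilon$ | arbitrarily small | n/a |
| $p>2$ | regular, margin $\kappa\varepsilon$ | $O(W\varepsilon^\alpha)$ | fixed $S\subset\mathbb R^8$ |
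| $1<p<\infty$ | all | $O(W\varepsilon^2)$ | fixed $S\subset\mathbb R^4$, margin $\delta\varepsilon$ |

**Theorem 1 (Higher-order certificate).** *There are a constant $\kappa=\kappa(S,p)$ and an algorithm with the following properties. Its input is an instance, a small rational $\varepsilon>0$, and a rational $\eta>0$, and its running time is polynomial in their binary length. It either declines or returns a certificate of width at most*

$$\begin{cases}\eta,&\text{if }p\le2\text{ or }S\text{ is generic},\\ \kappa W\varepsilon^{\alpha}+\eta,&\text{otherwise}.\end{cases}$$

*It never declines a regular instance with margin $\kappa\varepsilon$.*

The fixed-radius hard instances of Anonymous (2026) are regular and have constant margin, by equations (19) and (53) there. They therefore become tractable at small radius under a Euclidean budget.

**Theorem 2 (Optimality of the exponent).** *There is a rational plane $S_8\subset\mathbb R^8$ on which every instance is regular with margin $1/12$, and for which the following holds. For each $p>2$ there is $\delta>0$ such that, at every fixed small rational $\varepsilon>0$, estimating $U_\varepsilon$ within $\delta W\varepsilon^\alpha$ is strongly NP-hard.*

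Unless $\mathrm P=\mathrm{NP}$, the optimal width on $S_8$ is thus $\Theta(W\varepsilon^\alpha)$, with no promise on the instance. Each rational order $k>2$ occurs, at $p=2+2/(k-2)$.

**Theorem 3 (Optimality of the margin).** *There is a rational plane $S_4\subset\mathbb R^4$ for which the following holds. For each $1<p<\infty$ there is $\delta>0$ such that, at every fixed small rational $\varepsilon>0$, estimating $U_\varepsilon$ within $\delta W\varepsilon^2$ is strongly NP-hard on regular instances with margin $\delta\varepsilon$.*

*Conversely, for every plane and every fixed small rational $\varepsilon>0$, all instances admit polynomial-time certificates of width $O(W\varepsilon^2)+\eta$.*

Both reductions use the following result of Berman & Karpinski (1999). There is $\theta_0>0$ such that estimating the maximum cut $\operatorname{mc}(G)$ of a 3-regular graph on $N$ vertices within $\theta_0N$ is NP-hard.

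**Two facts about the norm.** For $p>2$, let $\psi(s)=\operatorname{sgn}(s)|s|^{p-1}$ and $\phi=\psi^{-1}$, both applied coordinatewise. Put

$$\Omega(x)=\tfrac1p\|x\|_p^p,\qquad \mathcal D(x',x)=\Omega(x')-\Omega(x)-\langle\psi(x),x'-x\rangle .$$

Then

$$\mathcal D(x+\xi,x)\gtrsim\sum_k\big(|x_k|^{p-2}\xi_k^2+|\xi_k|^p\big),\tag{2}$$

$$1-\langle\psi(z),z'\rangle=\mathcal D(z',z)+\tfrac1p\big(1-\|z'\|_p^p\big)\qquad(\|z\|_p=1).\tag{3}$$

Identity (3) follows from the definition. For (2), each coordinate contributes $(p-1)\xi_k^2\int_0^1(1-s)|x_k+s\xi_k|^{p-2}ds$. The integral is continuous in $(x_k,\xi_k)$, homogeneous of degree $p-2$, and positive away from the origin.

## 3 A certificate beyond second order

The margin confines every column to a small convex body at its nominal vertex. Curvature of these bodies then turns approximate columnwise optimality into a global bound.

### 3.1 The margin removes the box constraints

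Let $a$ be a vertex of $K_0$ whose set $I_a$ of tight coordinates has size two. Restriction from $S$ to $\mathbb R^{I_a}$ is bijective, so $\mathbb R^n=S\oplus F_a$, where $F_a$ consists of the vectors vanishing on $I_a$. Put

$$E_a=\{y\in F_a:\|P^\perp y\|_p\le1\},\qquad\|t\|_a=\max_{y\in E_a}\langle t,y\rangle .$$

The body $E_a$ is a linear copy of the $\ell_p$ unit ball of $S^\perp$. For small $\varepsilon$ we have $a+\varepsilon E_a\subset K_\varepsilon$.

In a regular instance, each $a_i$ is the unique maximizer of its conditional field on $K_0$, and hence is such a vertex. Let $\mathcal E=\prod_iE_{a_i}$, and let $t_i(Y)$ be the conditional field at $A+\varepsilon Y$.

**Lemma 4 (Exact localization).** *There is $\kappa_1=\kappa_1(S,p)$ such that, for small $\varepsilon$, every regular instance with margin $\kappa_1\varepsilon$ satisfies*

$$U_\varepsilon=\max_{Y\in\mathcal E}J(A+\varepsilon Y),\qquad\|t_i(Y)\|_{a_i}\gtrsim d_i\quad(Y\in\mathcal E).$$

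*Proof.* Every $b_i\in K_\varepsilon$ has a decomposition

$$b_i=x_i+\varepsilon y_i+\xi_i,\qquad x_i\in K_0,\quad y_i\in E_{a_i},\quad\|\xi_i\|\lesssim\varepsilon\|x_i-a_i\| .$$

If $b_i$ is within a small fixed distance of $a_i$, split it along $S\oplus F_{a_i}$ and take $\xi_i=0$. Then $x_i$ agrees with $b_i$ on $I_{a_i}$, and its other coordinates lie in $(0,1)$. Otherwise, Hoffman's error bound (Hoffman, 1952) gives $x_i\in K_0$ with $\|b_i-x_i\|\lesssim\varepsilon$. In this case $\|x_i-a_i\|\gtrsim1$, so $y_i=0$ works.

Removing the vectors $\xi_i$ changes the score by $O(\sum_im_i\|\xi_i\|)$. Moreover,

$$J(X+\varepsilon Y)-J(A+\varepsilon Y)=J(X)-J(A)+\varepsilon\sum_{i,j}w_{ij}\langle x_i-a_i,y_j\rangle .$$

By (1),

$$J(B)\le J(A+\varepsilon Y)-\big(\kappa_1-O(1)\big)\varepsilon\sum_im_i\|x_i-a_i\| .$$

A large $\kappa_1$ gives the first claim.

For the second, we show that $\langle a_j,\mathbf 1-a_i\rangle>0$ for all $i,j$. Otherwise $a_i$ equals one on the support of $a_j$, so $a_i\ge a_j$ coordinatewise. Since $a_j$ uniquely maximizes a nonnegative field, $a_i=a_j$. All $n\ge3$ coordinates of $a_j$ are then tight, a contradiction.

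As $K_0$ has finitely many vertices, it follows that $\langle t_i(0),\mathbf 1-a_i\rangle\gtrsim d_i$. Write $\mathbf 1-a_i=s+y$ with $s\in S$ and $y\in F_{a_i}$. The direction $s$ is feasible for $K_0$ at $a_i$, so $\langle t_i(0),s\rangle\le0$. Hence $\langle t_i(0),y\rangle\gtrsim d_i$, and $\|t_i(0)\|_{a_i}\gtrsim d_i$. Finally, $\|t_i(Y)-t_i(0)\|\lesssim\varepsilon d_i$. ∎

### 3.2 Columnwise optimality gives a global bound

Assume the hypotheses of Lemma 4. Fix $\bar Y\in\mathcal E$ and define the losses

$$\ell_i(y)=\|t_i(\bar Y)\|_{a_i}-\langle t_i(\bar Y),y\rangle\ge0 .$$

Set $r=2$ if $p\le2$ or $S$ is generic, and $r=p$ otherwise.

**Lemma 5 (Growth).** *There is $\beta=\beta(S,p)>0$ such that $\ell_i(y)+\ell_i(y')\ge\beta d_i\|y-y'\|^r$ for all $y,y'\in E_{a_i}$.*

*Proof.* Points $z,z'$ of the $\ell_p$ unit ball satisfy $1-\|(z+z')/2\|_p\gtrsim\|z-z'\|^{\max(2,p)}$ (Clarkson, 1936; Hanner, 1956). Also,

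$$\ell_i(y)+\ell_i(y')\ge2\|t_i(\bar Y)\|_{a_i}\big(1-\|P^\perp(y+y')/2\|_p\big).$$

Lemma 4 now gives the exponent $\max(2,p)$. Appendix B improves it to two for generic planes. ∎

Take $Y\in\mathcal E$ and put $\Delta_i=y_i-\bar y_i$. Expanding the score and applying Lemma 5 gives

$$\begin{aligned}J(A+\varepsilon Y)-J(A+\varepsilon\bar Y)&=\varepsilon\sum_i\big(\ell_i(\bar y_i)-\ell_i(y_i)\big)+\varepsilon^2\sum_{i<j}w_{ij}\langle\Delta_i,\Delta_j\rangle\\&\le2\varepsilon\sum_i\ell_i(\bar y_i)+\sum_id_i\Big(\tfrac12\varepsilon^2\|\Delta_i\|^2-\beta\varepsilon\|\Delta_i\|^r\Big).\end{aligned}$$

If $r=2$, the last sum is nonpositive for $\varepsilon\le2\beta$. If $r=p>2$, a summand is positive only when $\|\Delta_i\|^{p-2}<\varepsilon/(2\beta)$. Therefore

$$U_\varepsilon-J(A+\varepsilon\bar Y)\le2\varepsilon\sum_i\ell_i(\bar y_i)+\omega,\qquad\omega=\begin{cases}0,&r=2,\\(2\beta)^{-2/(p-2)}W\varepsilon^\alpha,&r>2.\end{cases}\tag{4}$$

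### 3.3 Certificate construction

*Proof of Theorem 1.* Appendix A gives a polynomial-time test that computes $A$. It accepts only if the hypotheses of Lemma 4 hold. For a suitable $\kappa$, it accepts every regular instance with margin $\kappa\varepsilon$. Decline if the test fails.

Otherwise choose a rational $\tau\in[\omega+\eta/10,\ \omega+\eta/5]$, start from $\bar Y=0$, and repeat the following steps.

1. For each $i$, find a rational $y_i'\in E_{a_i}$ with $\varepsilon\ell_i(y_i')\le\tau/g$.
2. Compute the gains $G_i=\varepsilon\langle t_i(\bar Y),y_i'-\bar y_i\rangle$.
3. If $\sum_iG_i\le\tau$, return $B=A+\varepsilon\bar Y$ and $\overline U=J(B)+5\tau$. Otherwise replace $\bar y_i$ by $y_i'$ for one index of largest gain.

Step 1 is linear optimization over a fixed convex body. It takes polynomial time (Grötschel et al., 1988), and all its outputs can be kept on one dyadic grid of polynomial bit length.

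By (4), the gap $U_\varepsilon-J(A+\varepsilon\bar Y)$ is at most $2\sum_iG_i+3\tau$. The returned certificate is therefore valid, and its width is at most $5\omega+\eta$.

In a round that does not return, the gap is at most $5\sum_iG_i$. The update increases the score by exactly $\max_iG_i$, so it multiplies the gap by at most $1-1/(5g)$. The initial gap is $O(\sum_im_i)$, and the algorithm returns once the gap is at most $\tau/g$. The number of rounds is thus polynomial. ∎

## 4 The fractional perturbation boundary

We first prove hardness for a model of vectors in $\mathbb R^3$ with an $\ell_p$ penalty and one linear constraint each. We then recover that model by magnifying a flat point of the tube. Throughout this section, $p>2$ and $c=(\tfrac14,\tfrac12,\tfrac34)$.

### 4.1 Limits of potentials preserve a linear gap

A *potential* is a lower semicontinuous function $\Phi:\mathbb R^k\to(-\infty,\infty]$, finite somewhere, with $\Phi(x)\ge\beta\|x\|^p-1/\beta$ for some $\beta>0$. Write $\iota_X$ for the function equal to zero on $X$ and to infinity elsewhere. A *network* has nonnegative weights and one potential per site. Its value is

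$$\operatorname{val}=\max_x\ \sum_{i<j}w_{ij}\langle x_i,x_j\rangle-\sum_i\Phi_i(x_i).$$

We write $\Phi_\nu\to\Phi$ if these potentials share one $\beta$ and epi-converge. Epi-convergence means two things:

- $\liminf\Phi_\nu(x_\nu)\ge\Phi(x)$ whenever $x_\nu\to x$;
- if $\Phi(x)<\infty$, some *recovery sequence* $x_\nu\to x$ has $\Phi_\nu(x_\nu)\to\Phi(x)$.

**Lemma 6 (Uniform replacement).** *Fix finitely many convergent sequences of potentials and a bound on weighted degrees. In any network with $g$ sites that uses the limit potentials, replacing them by their $\nu$th approximants changes the value by at most $o(1)\,g$. The term $o(1)$ is independent of the network.*

The proof is in Appendix C.

Call a class of potentials *hard* if a polynomial-time map sends each 3-regular graph $G$ on $N$ vertices to a network with the following properties:

- it has $O(N)$ sites, each with $O(1)$ neighbors;
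- its weights come from a fixed finite set of rationals;
- its potentials come from a fixed finite list, each a member of the class plus a constant;
- $|\operatorname{val}-\lambda\operatorname{mc}(G)|\le\lambda\theta N$ for fixed $\lambda>0$ and $\theta<\theta_0$.

By Lemma 6, a class is hard whenever its limits, taken up to additive constants, contain a hard class.

### 4.2 One linear constraint per site is enough for hardness

For a subspace $F\subset\mathbb R^3$, let $\mathcal P_F$ consist of the potentials

$$H\,\Omega(x)-\langle f,x\rangle+\iota_\Pi(x),\qquad H>0,\quad f\in F,\quad\Pi\text{ a translate of }c^\perp .$$

**Proposition 7.** *The class $\mathcal P_{\{0\}}$ is hard. This remains true if every site must satisfy $H_i\ge L_0d_i$, for any fixed $L_0$.*

*Proof.* *Step 1: three pairs of labels.* Put

$$\chi_1=\frac{e_2}{c_2}-\frac{e_3}{c_3},\qquad\chi_2=\frac{e_3}{c_3}-\frac{e_1}{c_1},\qquad\chi_3=\frac{e_1}{c_1}-\frac{e_2}{c_2}.$$

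The vector $\chi_k$ spans $c^\perp\cap e_k^\perp$, and distinct $\chi_k$ have negative inner products.

Replace each edge of $G$ by a path of length three. The new graph has $9N/2$ edges and maximum cut $\operatorname{mc}(G)+3N$. Color the original vertices $1$, and the two inner vertices of each path $2$ and $3$. Give a vertex of color $k$ the potential $\iota_{\{\pm\chi_k\}}$, and give an edge with colors $k,l$ the weight $1/|\langle\chi_k,\chi_l\rangle|$.

An edge contributes $1$ if its signs differ and $-1$ otherwise. The value is $2\operatorname{mc}(G)+3N/2$, so these three potentials form a hard class.

*Step 2: from pairs to lines.* On the line $x=s\chi_k$, consider the potential $L|s|^p/p$, where $L$ is a positive integer. Attach a pendant site with the same potential by an edge of weight $L/\|\chi_k\|^2$. Maximizing over the pendant site leaves the potential

$$L\big(|s|^p/p-|s|^q/q\big),\qquad q=\frac p{p-1}<p .$$

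Its only minimizers are $s=\pm1$. After its minimum is subtracted, it converges to $\iota_{\{\pm\chi_k\}}$ as $L\to\infty$. Hence the potentials $H\Omega+\iota_{\mathbb R\chi_k}$ form a hard class.

*Step 3: from lines to planes.* By (2), as $T\to\infty$,

$$H\,\mathcal D(Te_k+x,\,Te_k)+\iota_{c^\perp}(x)\ \longrightarrow\ H\,\Omega(x)+\iota_{\mathbb R\chi_k}(x).$$

Fix a large $T$ and substitute $x'=x+Te_k$ at each site of color $k$. The potentials and edge terms acquire only linear and constant terms. Bounded degree leaves finitely many possible totals at a site. Thus $\mathcal P_{\mathbb R^3}$ is hard.

*Step 4: removing the linear terms.* Let $f\in F$ and $F'=F+\mathbb R\phi(f)$. We show that hardness of $\mathcal P_{F'}$ implies hardness of $\mathcal P_F$.

Take $y\in\mathbb R\phi(f)$. The reward $\langle y,x\rangle$ at a site can be supplied by a pendant site with potential $\iota_{\{y\}}$ and an edge of unit weight. As $L\to\infty$,

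$$L\,\mathcal D(\cdot,y)+\iota_{y+c^\perp}\ \longrightarrow\ \iota_{\{y\}} .$$

The left side belongs to $\mathcal P_F$ up to a constant, because $\psi(y)\in\mathbb Rf$. This proves the implication.

The vectors $c$, $\phi(c)$, and $\phi(\phi(c))$ span $\mathbb R^3$. Indeed, a nontrivial combination of three distinct real powers has at most two positive zeros, while the three $c_k$ are distinct. Two applications of the implication show that $\mathcal P_{\mathbb Rc}$ is hard. Since $\langle c,x\rangle$ is constant on each $\Pi$, so is $\mathcal P_{\{0\}}$.

Finally, multiply all $H_i$ by $L$ and dilate all $\Pi_i$ by $L^{-1/(p-2)}$, keeping the weights. Apart from additive constants, this multiplies the value by $L^{-2/(p-2)}$. A large fixed $L$ gives the last assertion. ∎

### 4.3 A fixed plane with a flat residual block

Let $S_8$ be spanned by

$$u=(1,0,\tfrac25,\tfrac25,\tfrac25,c_1,c_2,c_3),\qquad v=(0,1,\tfrac25,\tfrac25,\tfrac25,0,0,0).$$

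Then $C=\operatorname{cone}(u,v)$ and $K_0=[0,1]u+[0,1]v$. The Gram entries are $\|u\|^2=\frac{37}{25}+\frac78$, $\|v\|^2=\frac{37}{25}$, and $\langle u,v\rangle=\frac{12}{25}$. The vertex $a=u+v$ has tight set $\{1,2\}$.

**Every instance has constant margin.** For $x\in K_0$ we have $a-x\in C$. Hence $\langle x_i,x_j\rangle\le\frac12\langle a,x_i+x_j\rangle$, and $A=(a,\dots,a)$ satisfies

$$J(A)-J(X)\ge\sum_i\langle h_i+\tfrac12d_ia,\ a-x_i\rangle .$$

Any two nonzero vectors of $C$ have cosine above $1/4$. Also $\|a\|>2$ and $\|h_i\|\ge\|h_i\|_1/3$. Every instance is therefore regular with margin $1/12$, and Lemma 4 applies.

Let $\mathbb B$ be the $\ell_p$ unit ball of $S_8^\perp$. Then $E_a=M\mathbb B$, where $Mz=z-z_1u-z_2v$.

**Admissible fields expose the flat point.** The vectors

$$\zeta=(-\tfrac65,-\tfrac65,1,1,1,0,0,0),\qquad\zeta'=\big(-\langle c,\phi(c)\rangle,0,0,0,0,\phi(c)\big)$$

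lie in $S_8^\perp$. Define

$$z^0=\frac{\zeta}{\|\zeta\|_p},\qquad z^s=\frac{z^0+s\zeta'}{\|z^0+s\zeta'\|_p},\qquad\dot z=\frac{dz^s}{ds}\Big|_{s=0}.$$

The last three coordinates of $\dot z$ are $\phi(c)$.

The vector $\psi(z^s)$ is constant on coordinates $3$–$5$ and proportional to $c$ on coordinates $6$–$8$. So there are unique $\mu_1,\mu_2$, continuous in $s$, with $\psi(z^s)+\mu_1e_1+\mu_2e_2\in S_8$. Put $t^s=P(\mu_1e_1+\mu_2e_2)$. Then $\langle t^s,u\rangle=\mu_1$ and $\langle t^s,v\rangle=\mu_2$, so

$$\langle t^s,Mz\rangle=-\mu_1z_1-\mu_2z_2=\langle\psi(z^s),z\rangle\qquad(z\in S_8^\perp).\tag{5}$$

At $s=0$, up to a common positive factor, $\mu_1=(6/5)^{p-1}$ and $\mu_2=\mu_1+5/2$. The coefficients of $t^0$ along $u$ and $v$ are then positive multiples of

$$\|v\|^2\mu_1-\langle u,v\rangle\mu_2=(6/5)^{p-1}-6/5\qquad\text{and}\qquad\|u\|^2\mu_2-\langle u,v\rangle\mu_1 .$$

Both are positive, the first because $p>2$. Thus $t^0$ lies in the relative interior of $C$.

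We also need $\bar s=(\frac52v+\frac65a)/\|\zeta\|_p\in S_8$. It agrees with $Mz^0$ outside coordinates $1,2$, so

$$\langle\bar s,Mz\rangle=\langle Mz^0,Mz\rangle\qquad(z\in S_8^\perp).\tag{6}$$

### 4.4 Magnification recovers the hard model

Put $\rho=\varepsilon^{1/(p-2)}$. For $\tau\in\mathbb R$, define a potential on $F_a$ by

$$\Psi_{\rho,\tau}\Big(\frac{M(z-z^0)}{\rho}\Big)=\frac{1-\langle\psi(z^{\rho\tau}),z\rangle}{\rho^p}\qquad(z\in\mathbb B),$$

and set it to infinity elsewhere. Identify $\chi\in c^\perp$ with $(0,0,0,0,0,\chi)$. This vector lies in $S_8^\perp$ and satisfies $M\chi=\chi$.

**Lemma 8 (Scaling limit).** *As $\varepsilon\to0$, $\Psi_{\rho,\tau}\to\Psi_\tau$, where*

$$\Psi_\tau(\tau M\dot z+\chi)=\mathcal D\big(\tau\phi(c)+\chi,\ \tau\phi(c)\big)\qquad(\chi\in c^\perp)$$

*and $\Psi_\tau$ is infinite elsewhere.*

*Proof.* Write $z=z^{\rho\tau}+\rho\xi$ with $\xi\in S_8^\perp$. The argument of $\Psi_{\rho,\tau}$ is then $\tau M\dot z+M\xi+o(1)$, with an error independent of $\xi$. Let $x_\rho$ and $\xi^\flat$ be the last three coordinates of $z^{\rho\tau}/\rho$ and of $\xi$. Then $x_\rho\to\tau\phi(c)$.

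By (3) and (2),

$$\Psi_{\rho,\tau}\ge\rho^{-p}\mathcal D(z,z^{\rho\tau})\gtrsim\|\xi\|^p,$$

which gives the common growth bound. The first five coordinates of $z^{\rho\tau}$ stay away from zero, and $\rho^{2-p}=1/\varepsilon$. So (2) and homogeneity also give, for a constant $\beta'>0$,

$$\Psi_{\rho,\tau}\ge\frac{\beta'}{\varepsilon}\sum_{k\le5}\xi_k^2+\mathcal D(x_\rho+\xi^\flat,\,x_\rho).$$

Along a convergent sequence with bounded potential, the first five coordinates of $\xi$ tend to zero. The limit of $\xi$ is orthogonal to $u$, so it belongs to $c^\perp$. This proves the lower-limit inequality.

For recovery, fix $\chi\in c^\perp$ and put $z'=z^{\rho\tau}+\rho\chi$. The last block of $\psi(z^{\rho\tau})$ is a multiple of $c$, so $\langle\psi(z^{\rho\tau}),z'\rangle=1$. By (3),

$$\|z'\|_p^p=1+p\rho^p\,\mathcal D(x_\rho+\chi,x_\rho).$$

The point $z=z'/\|z'\|_p$ lies in $\mathbb B$ and differs from $z'$ by $o(\rho)$. Its potential is $\rho^{-p}(1-1/\|z'\|_p)$, which has the required limit. ∎

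*Proof of Theorem 2.* Take the networks of Proposition 7, and write $\Pi_i=\tau_i\phi(c)+c^\perp$. Form a readout with the same weights and with fields

$$h_i=H_i\,t^{\rho\tau_i}-d_i(a+\varepsilon\bar s).$$

Since $t^0$ is interior to $C$, we can choose $L_0$, depending only on $p$, so that these fields lie in $C$ for all small $\varepsilon$.

Substitute $b_i=a+\varepsilon Mz_i$ and use (5) and (6). The score becomes

$$J(A)-\varepsilon^2W\|Mz^0\|^2+\varepsilon\sum_iH_i\langle\psi(z^{\rho\tau_i}),z_i\rangle+\varepsilon^2\sum_{i<j}w_{ij}\langle M(z_i-z^0),M(z_j-z^0)\rangle .$$

Since $\varepsilon\rho^p=\varepsilon^2\rho^2=\varepsilon^\alpha$, Lemma 4 gives the exact identity

$$U_\varepsilon=J(A)+\varepsilon\sum_iH_i-\varepsilon^2W\|Mz^0\|^2+\varepsilon^\alpha\operatorname{val}\big(w,(H_i\Psi_{\rho,\tau_i})_i\big).\tag{7}$$

By Lemmas 6 and 8, replacing $\Psi_{\rho,\tau_i}$ by $\Psi_{\tau_i}$ changes the last value by $o(1)N$ as $\varepsilon\to0$, uniformly in $G$.

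The limit network differs from the original network only by explicit constants. To see this, put $x_i=\tau_i\phi(c)+\chi_i\in\Pi_i$. The last block of $M\dot z$ differs from $\phi(c)$ by a multiple of $c$, so

$$\langle\tau_iM\dot z+\chi_i,\ \tau_jM\dot z+\chi_j\rangle=\langle x_i,x_j\rangle+\tau_i\tau_j\big(\|M\dot z\|^2-\|\phi(c)\|^2\big).$$

Also $\mathcal D(x_i,\tau_i\phi(c))=\Omega(x_i)-\Omega(\tau_i\phi(c))$, because $\psi(\tau_i\phi(c))$ is a multiple of $c$.

Fix $\theta'\in(\theta,\theta_0)$. For every small $\varepsilon$ and every $G$, we obtain

$$\big|U_\varepsilon-Z(G)-\lambda\varepsilon^\alpha\operatorname{mc}(G)\big|\le\lambda\varepsilon^\alpha\theta'N,$$

where $Z(G)$ is an explicit sum of $O(N)$ terms.

Now fix $\varepsilon$. The terms of $Z(G)$ and the fields $h_i$ come from finite lists. Replace them once by rational approximations, keeping the fields in $C$, so that the added error is below $\lambda\varepsilon^\alpha(\theta_0-\theta')N/2$. Finally, $W=O(N)$ with a constant independent of $\varepsilon$. For a small $\delta=\delta(p)$, an estimate of $U_\varepsilon$ within $\delta W\varepsilon^\alpha$ therefore determines $\operatorname{mc}(G)$ within $\theta_0N$. All weights and fields come from a finite list, so the hardness is strong. ∎

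## 5 Near ties restore second-order hardness

With a small margin, a column can switch between two nominal vertices. Its neighbors record the choice in their residuals, and these records interact at second order. Here $1<p<\infty$ is arbitrary.

### 5.1 Switches and relays in four dimensions

Let $S_4$ be spanned by $o=\frac14(3,4,3,2)$ and $f=\frac14(-1,0,1,0)$. In the coordinates $xo+yf$, the cone $C$ is $|y|\le3x$, and $K_0$ has vertices $(0,0)$, $(\frac23,\pm2)$, and $(1,\pm1)$.

Put $a^\pm=o\pm f$. Their tight sets are $\{2,3\}$ for $a^+$ and $\{1,2\}$ for $a^-$. The field $o+\tau f$ assigns the score $(19x+\tau y)/8$. It has unique maximizer $a^\pm$ when $0<\pm\tau<19/3$, and it exposes the edge $[a^-,a^+]$ when $\tau=0$. Exchanging coordinates $1$ and $3$ preserves $K_\varepsilon$ and exchanges $a^+$ with $a^-$.

Each vertex of $G$ receives four columns:

| Column | Field | Nominal position |
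|---|---|---|
| switch | $a^-+\lambda f$ | $a^+$ or $a^-$ |
| positive relay | $9a^+$ | $a^+$ |
| negative relay | $9a^-$ | $a^-$ |
| bias relay | $12o+kf$ | $a^+$ |

The parameters $k\in\{6,8\}$ and $\lambda=O(\varepsilon)$ are chosen below. Join each switch to its three relays. For each edge of $G$, join the positive relay of each endpoint to the negative relay of the other. All weights equal one, so $W=6N$.

Wherever its neighbors lie in $K_0$, a relay has a conditional field proportional to $o+\tau f$ with $1/13\le|\tau|\le17/9$. The sign of $\tau$ selects the listed position. Once the relays take these positions, every switch has conditional field $4o+\lambda f$.

Suppose $\lambda\ne0$ is small. Starting from any point of $K_0^g$, move the relays to their positions one at a time, and then move the switches to $a^{\operatorname{sgn}\lambda}$. Each move gains at least a constant times $|\lambda|$ times its length. The instance is therefore regular, with margin $\gtrsim|\lambda|$.

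### 5.2 Residual interactions count cut edges

For $\sigma\in\{\pm1\}^N$, let $A^\sigma$ be the nominal configuration with those switch signs.

**Lemma 9.** *For small $\varepsilon$, uniformly in $G$, some maximizer has the form $A^\sigma+\varepsilon Y$ with $y_i\in E_{a_i^\sigma}$.*

*Proof.* Start from a maximizer. Move each column $b$ in turn to a vertex of its slice $(b+S_4)\cap[0,1]^4\subset K_\varepsilon$, without lowering the score. Every column now has at least two tight coordinates and maximizes its conditional field on $K_\varepsilon$.

Consider any sequence of such columns with $\varepsilon\to0$. Pass to a subsequence on which the columns and fields converge, and on which two tight coordinates and their values are fixed. The limit column maximizes the limit field on $K_0$. For a relay, the limit is its listed vertex $a$. The two coordinates must then be $I_a$, so $b-a\in F_a$ and $b\in a+\varepsilon E_a$. By compactness, this holds for all relays at small $\varepsilon$.

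The switch fields consequently tend to $4o$. Only the endpoints of $[a^-,a^+]$ have two tight coordinates, so the same argument applies to switches. ∎

*Proof of Theorem 3.* Omitting $\lambda f$, the four conditional fields at a vertex of sign $s$ in $A^\sigma$ are

$$4o,\qquad13o+(6+s)f,\qquad13o-(6-s)f,\qquad13o+(k+s)f .$$

Let $Y^\sigma$ maximize these fields over the corresponding bodies $E_{a^\pm}$, and put $B^\sigma=A^\sigma+\varepsilon Y^\sigma$. Set $r=\max(2,p)$ and $\Delta_i=y_i-y_i^\sigma$. Uniform convexity, used as in Lemma 5, gives

$$J(A^\sigma+\varepsilon Y)-J(B^\sigma)\le\sum_i\big(O(\varepsilon^2)\|\Delta_i\|-\beta\varepsilon\|\Delta_i\|^r\big)=O\big(N\varepsilon^{2+1/(r-1)}\big).$$

By Lemma 9, $U_\varepsilon=\max_\sigma J(B^\sigma)+o(\varepsilon^2)N$, uniformly in $G$.

For $\tau\in\{5,7,9\}$, let $y(\tau)$ maximize $13o+\tau f$ on $E_{a^+}$, with value $\Lambda(\tau)$. The planar body $E_{a^+}$ lies in coordinates $1,4$ and is smooth and strictly convex. The three fields restrict to the positive, pairwise nonparallel vectors $\big(\frac{39-\tau}4,\frac{13}2\big)$. Their maximizers are therefore unique and distinct. This has two consequences.

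- We have $2\Lambda(7)<\Lambda(5)+\Lambda(9)$. Choose $k\in\{6,8\}$ with $\Lambda(k+1)\ne\Lambda(k-1)$.
- The numbers $\varphi_\pm=y(6\pm1)_4$ differ. Otherwise, whichever of $y(5),y(7)$ had the larger first coordinate would be better for both fields.

By symmetry, a negative relay at a vertex of sign $s$ uses the reflection of $y(6-s)$, which is supported on coordinates $3,4$. An edge of $G$ with signs $s,s'$ thus contributes the second-order term

$$\varphi_s\varphi_{-s'}+\varphi_{-s}\varphi_{s'}=2\varphi_+\varphi_-+(\varphi_+-\varphi_-)^2\,\mathbf 1\{s\ne s'\}.$$

Every other term of $J(B^\sigma)$ depends on at most one sign. Hence

$$J(B^\sigma)=\sum_{\nu=1}^NZ(\sigma_\nu)+\varepsilon^2(\varphi_+-\varphi_-)^2\operatorname{cut}(\sigma),$$

where $Z(\pm1)$ do not depend on $G$ and are affine in $\lambda$. The switch and the two signed relays have the same total first-order value for both signs, so

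$$Z(1)-Z(-1)=\varepsilon\big(\Lambda(k+1)-\Lambda(k-1)\big)+O(\varepsilon^2)+\lambda\big(\tfrac14+O(\varepsilon)\big).$$

Choose a rational $\lambda$ that makes this difference at most $\varepsilon^3$ in absolute value. Then $\varepsilon\lesssim|\lambda|\lesssim\varepsilon$, so the margin is $\gtrsim\varepsilon$. Moreover,

$$U_\varepsilon=NZ(1)+\varepsilon^2(\varphi_+-\varphi_-)^2\operatorname{mc}(G)+o(\varepsilon^2)N .$$

At a fixed small $\varepsilon$, the data come from a finite list, and $Z(1)$ and $\varphi_\pm$ are needed only to fixed precision. Since $W=6N$, the hardness claim follows. Appendix D proves the converse. ∎

## 6 Related work

**Pairwise certification.** The model, the minimum-cut oracle, and the idea of locating a complexity boundary in the residual radius are due to Anonymous (2026). That work treats $p=\infty$. Its reduction places labels at cube corners of a residual face in dimension sixteen, and its gap is $16\varepsilon^2$. Strictly convex balls have no such faces. Our reductions use different mechanisms and give gaps proportional to $W$, which lets them match certificate widths.

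**Curved feasible sets.** Polyak (2001) proves that regular $C^{1,1}$ maps send small Hilbert balls to convex sets. Uderzo (2013) extends this to spaces with a quadratic modulus of convexity, including $\ell_p$ for $1<p\le2$. Our tractable case reflects the same phenomenon, with box constraints and a radius that is uniform in the number of columns. Linear convergence of conditional-gradient methods on strongly convex sets goes back to Levitin & Polyak (1966). The general case of Lemma 5 is the scaling inequality of Kerdreux et al. (2020, Lemma 2.1). These results concern convexity and convergence, and do not give an order at which approximation becomes NP-hard.

**Quadratic optimization with $\ell_p$ constraints.** Kindler et al. (2010) and Bhaskara & Vijayaraghavan (2011) prove hardness on a single high-dimensional $\ell_p$ ball, using signed matrices. Forcing sign-valued solutions through $p>2$, as in Step 2 of Proposition 7, is familiar from that literature. Here the local dimension is fixed, and all weights and fields are nonnegative.

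**Limits and mediated interactions.** Epi-convergence is standard (Rockafellar & Wets, 1998). The relays of Section 5 resemble the mediator gadgets of Hamiltonian complexity (Oliveira & Terhal, 2008).

## 7 Conclusion

For regular readouts with margin above a constant times the radius, no order is hard when $1<p\le2$. For $p>2$, the worst-case boundary lies at order $2+2/(p-2)$. A smaller margin returns it to order two for every $1<p<\infty$.

Our constants depend on the plane, which we treat as fixed. The lower bounds are fixed-radius statements whose fields depend on $\varepsilon$; we do not claim hardness of an order-$\alpha$ coefficient for radius-independent data. Theorem 1 does not cover nominal columns with more than two tight coordinates.

## A Testing the margin by minimum cut

Let $\mathcal L$ be the set of vertices of $K_0$ that maximize some nonzero field in $C$. It does not contain the origin. In boundary order, the inner product with one extreme ray of $C$ is nonincreasing along $\mathcal L$, and the inner product with the other is nondecreasing.

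By Anonymous (2026, equation (14) and Appendix A.3), the increments of such a chain have pairwise nonnegative inner products, and maximizing $J$ over $\mathcal L^g$ is a minimum-cut problem. Arbitrary single-column rewards may be added, since they are linear in the prefix variables of that construction.

Compute a maximizer $A$ over $\mathcal L^g$, and check that each column has exactly two tight coordinates. For a rational $0<\vartheta\le1$, one more cut tests whether

$$J(A)-J(V)\ge\vartheta\sum_{i:\,v_i\ne a_i}m_i\qquad(V\in\mathcal L^g).\tag{8}$$

A regular instance has its optimizer in $\mathcal L^g$. It passes whenever its margin exceeds a fixed multiple of $\vartheta$, because distinct vertices are a fixed distance apart. We now show that passing implies margin $\gtrsim\vartheta$.

For a vertex $v\notin\mathcal L$, the minimax theorem gives $\pi v\in\operatorname{conv}\mathcal L$ with $\langle t,\pi v-v\rangle\gtrsim\|t\|_1$ for all $t\in C$. Set $\pi v=v$ on $\mathcal L$. For any vertex configuration $V$,

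$$J(\pi V)-J(V)=\sum_i\Big\langle h_i+\tfrac12\sum_jw_{ij}(v_j+\pi v_j),\ \pi v_i-v_i\Big\rangle\gtrsim\sum_{v_i\notin\mathcal L}m_i,$$

because all the vectors in the first argument lie in $C$ and $\|\pi v_j\|_1\gtrsim1$.

The score is separately affine. Averaging (8) over independent labels with means $\pi v_i$ gives

$$J(A)-J(\pi V)\ge\vartheta\sum_{v_i\in\mathcal L\setminus\{a_i\}}m_i .$$

Adding the two bounds gives $J(A)-J(V)\gtrsim\vartheta\sum_im_i\|v_i-a_i\|$. Averaging over independent random vertices and applying Jensen's inequality extends this to $K_0^g$. In particular, $A$ is the unique nominal maximizer.

Taking $\vartheta$ to be a large fixed multiple of $\varepsilon$ gives the test used in Section 3.3. ∎

## B Quadratic growth for generic planes

Let $p>2$ and let $S$ be generic. A nonzero vector of $S$ then has at most one zero coordinate. A nonzero vector of $S^\perp$ has at least three nonzero coordinates.

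Fix $a$ as in Section 3.1. For $\|t\|_a>0$, let $y^*$ maximize $t$ on $E_a$ and put $z=P^\perp y^*$. Differentiability of the norm gives

$$\langle t,y\rangle=\|t\|_a\langle\psi(z),P^\perp y\rangle\qquad(y\in F_a).\tag{9}$$

Suppose first that $t\in S$. We claim that $z$ has at most two zero coordinates.

- By (9), $\psi(z)$ agrees outside $I_a$ with $P\psi(z)+t/\|t\|_a\in S$. This vector is nonzero, since $z$ cannot be supported on $I_a$. So $z$ has at most one zero outside $I_a$.
- If $z$ vanished on $I_a$, then $y^*=z\in S^\perp$ and $\langle t,y^*\rangle=0$, which is false. So $z$ has at most one zero in $I_a$.

The form $\sum_k|z_k|^{p-2}\xi_k^2$ is therefore positive definite on $S^\perp$.

The unit functionals on $F_a$ induced by $S$ form a compact set, and $z$ depends continuously on the functional. The form is thus uniformly positive definite for all functionals near that set. If $d_i>0$, the proof of Lemma 4 places $t=t_i(\bar Y)$, after normalization, within $O(\varepsilon)$ of the set. Equations (9), (3), and (2) now give

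$$\ell_i(y)\ge\|t\|_{a_i}\,\mathcal D(P^\perp y,z)\gtrsim d_i\|y-y^*\|^2 .$$

Adding the same bound for $y'$ proves Lemma 5 with $r=2$. The case $d_i=0$ is trivial. ∎

## C Uniform replacement of potentials

*Proof of Lemma 6.* Write $\Phi^*(t)=\max_x\big(\langle t,x\rangle-\Phi(x)\big)$. For large $\nu$, a recovery sequence supplies a bounded point at which $\Phi_\nu$ is bounded. Compare a maximizer with this point and use the common growth bound. Every maximizer for $\Phi_\nu^*(t)$ or $\Phi^*(t)$ then satisfies

$$\|x\|\le K(1+\|t\|)^{1/(p-1)},\tag{10}$$

with $K$ independent of $\nu$.

Recovery sequences give $\liminf\Phi_\nu^*(t)\ge\Phi^*(t)$. Bound (10) and the lower-limit inequality give $\limsup\Phi_\nu^*(t)\le\Phi^*(t)$. By (10), the functions $\Phi^*_\nu$ are uniformly Lipschitz on bounded sets, so the convergence is uniform there.

Now take a network with weighted degrees at most $\bar d$, using any mixture of limit potentials and approximants. Its maximum is attained because $p>2$. At a maximizer, (10) shows that $R=\max_i\|x_i\|$ satisfies

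$$R\le K(1+\bar dR)^{1/(p-1)} .$$

The exponent is less than one, so $R\le R_0$ for a constant independent of the network.

Replace the potentials one site at a time. Freeze the other sites at a maximizer of the old network, and then at a maximizer of the new one. The two comparisons show that each replacement changes the value by at most

$$\sup_{\|t\|\le\bar dR_0}|\Phi_\nu^*(t)-\Phi^*(t)|=o(1).$$

Summing over the sites proves the lemma. ∎

## D Quadratic width without a margin

We use two results of Anonymous (2026, Appendices A.2 and A.3). For small $\varepsilon$ there are a rational cone $D$ with $C\subset D\subset S$, and a point $c_0\in K_0$, with the following properties.

1. In the projection of the $\ell_\infty$ tube, replacing a column outside $D$ by $c_0$ does not lower the projected score.
2. For rational polygons $X_i\subset D$, a maximizer of $J$ over $\prod_iX_i$ with vertex columns is computable in polynomial time.

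Our tube contains $K_0$ and lies inside the $\ell_\infty$ tube. By the first property, its projected maximum is attained on $(PK_\varepsilon\cap D)^g$.

Every projected conditional field of column $i$ lies within $\sqrt n\,d_i$ of $h_i$. Cover this disc by a rational $\varepsilon^2d_i$-net with $O(\varepsilon^{-4})$ points. For each net point, compute a rational maximizer over $\{b\in K_\varepsilon:Pb\in D\}$ to additive error $\eta/g$. Let $X_i$ be the convex hull of their projections.

Moving the columns of a projected optimizer into the $X_i$ one at a time loses $O(W\varepsilon^2)+\eta$. By the second property, we can optimize over $\prod_iX_i$, and the selected vertices come with feasible preimages. Finally, orthogonality gives $|J(B)-J(PB)|\le nW\varepsilon^2$ on $K_\varepsilon^g$. The preimages therefore yield a certificate of width $O(W\varepsilon^2)+\eta$, which completes the proof of Theorem 3. ∎
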